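# One Random Sweep Replaces the Matrix Factorization in the Alternating Direction Method of Multipliers for Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-block Alternating Direction Method of Multipliers (ADMM) solves convex quadratic programs reliably, but it must factor a matrix as large as the problem. The randomly assembled cyclic ADMM (RAC-ADMM) of Mihić, Zhu and Ye [1] instead makes one Gauss–Seidel sweep over small blocks that are redrawn in every iteration. It is known to converge in expectation under equality constraints. Its convergence under inequality constraints was left open, as was the question of which problems suit it. We address both questions.

First, we prove that RAC-ADMM with one sweep and the unit dual step converges almost surely under equalities, inequalities and bounds, provided that its diagonal proximal term dominates the Cholesky pivots of a random block. Up to absolute constants, it then satisfies the $O(1/k)$ and linear rate bounds of the two-block method with the same parameters. A scaling of the variables always secures this condition for the solver of [1].

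Secondly, we determine what random assembling gains. On every problem, after a reformulation that at most triples the number of variables, blocks of size $O(r\log n)$ make the required proximal term independent of the $r$ largest eigenvalues of the data. This block size has the optimal order, and no fixed partition has the same property even for $r=1$.

## 1 Introduction

We study the convex model

$$\min_{x,z}\ \ f(x)+h(z)\qquad\text{s.t.}\quad Ax-z=0,\qquad\qquad f(x)=\tfrac12x^\top Hx+c^\top x, \tag{1}$$

where $H\in\mathbb R^{n\times n}$ is symmetric positive semidefinite, $A\in\mathbb R^{m\times n}$, and $h$ is closed, proper and convex. If $h$ is the indicator function of a box, (1) is the general convex quadratic program (QP) with equalities, inequalities and bounds. Other choices of $h$ give the LASSO and conic programs. We assume throughout that there is a KKT point $w^*=(x^*,z^*,y^*)$, that is,

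$$Hx^*+c+A^\top y^*=0,\qquad Ax^*=z^*,\qquad y^*\in\partial h(z^*).$$

For a QP this only means that an optimal solution exists.

Fix a penalty $\beta>0$ and a positive diagonal matrix $D$. Write $\|x\|_M^2=x^\top Mx$ and

$$L_\beta(x,z,y)=f(x)+h(z)+y^\top(Ax-z)+\tfrac\beta2\|Ax-z\|^2 .$$

Solvers such as OSQP [2] are built on the iteration

$$\text{Two-block ADMM}:=\begin{cases}x^{k+1}=\arg\min_x\ L_\beta(x,z^k,y^k)+\frac12\|x-x^k\|_D^2,\\ z^{k+1}=\arg\min_z\ L_\beta(x^{k+1},z,y^k),\\ y^{k+1}=y^k+\beta(Ax^{k+1}-z^{k+1}).\end{cases}\tag{2}$$

The expensive step is the first one. It solves a linear system with the matrix $S$, where

$$S=K+D,\qquad K=H+\beta A^\top A .$$

Multi-block ADMM avoids factoring $S$ by cutting $x$ into blocks and minimizing over each block once. In a fixed order this can diverge [3]. In a randomly permuted order (RP-ADMM), the expected iterate converges for linear systems [4] and for equality-constrained convex QPs [5].

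Mihić, Zhu and Ye [1] proposed to redraw the blocks themselves in each iteration, and built the solver RACQP on this idea. On a Markowitz problem their residuals after 100 iterations are about nine or more orders of magnitude below those of RP-ADMM. On network-type problems the solver does much less well. Their theory covers equality constraints. It gives convergence in expectation, an example in which individual runs nevertheless fail, and a test for almost sure convergence through the spectral radius of an averaged Kronecker product. They leave open the analysis of inequalities and bounds, the identification of suitable instances, and the choice of the number of blocks.

Other guarantees for inexpensive $x$-updates concern different iterations. Cipolla and Gondzio [6] obtain almost sure convergence for strongly convex equality-constrained QPs, with a number of sweeps per iteration that depends on the conditioning. A symmetric sweep over fixed blocks amounts to an extra proximal term and therefore converges [7, 8], but that term grows with the coupling between the blocks. Randomized primal-dual methods [9] update the multiplier after every block. Nyström-based ADMM [10, 11] removes large eigenvalues by constructing a low-rank approximation explicitly. For linear systems, independently drawn blocks can beat a fixed partition [12], and regularized random blocks remove large eigenvalues after a Hadamard transform [13]. None of these results covers one sweep over a random partition inside ADMM.

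This paper makes two contributions. First, Theorem 2.2 shows that such a sweep is as good as the exact solve in (2), up to absolute constants, whenever $D$ dominates the pivots of a random block. The conclusions are almost sure convergence, an $O(1/k)$ rate, and a linear rate on every QP. No strong convexity, correction step or reduced dual step is needed. To our knowledge this is the first convergence theorem for RAC-ADMM with inequality constraints. The proximal term is already present in RACQP, so the theorem applies to that solver after a reformulation of its input.

Secondly, we relate the block size to the data. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $K$. A linearized $x$-update needs a proximal weight of order $\lambda_1$. Theorem 2.8 shows that with blocks of size $O((r+1)\log n)$ it suffices to take a weight of order

$$\min\Big\{\lambda_{r+1},\ \frac{\log n}{n}\sum_{i>r}\lambda_i\Big\}.$$

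Thus a few dominant factors, or a few constraints with an arbitrarily large penalty, require no additional damping. Theorem 2.9 shows that this fails for every fixed partition. It also fails for blocks of size $o(r\log r)$, and the example is a network flow problem.

Section 2 contains the algorithm and its analysis. Section 3 draws the consequences for the solver, and Section 4 summarizes the results and their limits.

## 2 RAC-ADMM

We first state the algorithm and prove its convergence. We then show how to choose the block size, and compare the method with its fixed-block variants.

### 2.1 The algorithm

As in [1], let $n=ps$, where $p$ is the number of blocks and $s$ is their size. The starting point $w^0=(x^0,z^0,y^0)$ satisfies $y^0\in\partial h(z^0)$. For a QP one may take $y^0=0$ and any $z^0$ in the box.

$$\text{RAC-ADMM}:=\begin{cases}\text{Draw a uniformly random ordered partition }\sigma=(B_1,\dots,B_p)\\ \text{of }\{1,\dots,n\}\text{ into blocks of size }s\text{, independently of the past.}\\[2pt] \text{Starting at }x^k\text{, minimize }L_\beta(x,z^k,y^k)+\frac12\|x-x^k\|_D^2\\ \text{over }x_{B_1},\dots,x_{B_p}\text{ in turn, and call the result }x^{k+1}.\\[2pt] \text{Update }z\text{ and }y\text{ as in (2).}\end{cases}\tag{3}$$

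Only $p$ matrices of order $s$ are factored in an iteration, and $p=1$ gives (2). The last two updates ensure that $y^k\in\partial h(z^k)$ for all $k$.

### 2.2 Convergence of RAC-ADMM

#### 2.2.1 Preliminaries

I) *The sweep as a random matrix*

We use the notation of [1, 4]. Let $L_\sigma$ be the block lower triangular part of $S$ with respect to $\sigma$, including the diagonal blocks. Then

$$x^{k+1}=x^k-L_\sigma^{-1}g^k,\qquad g^k=Hx^k+c+A^\top y^k+\beta A^\top(Ax^k-z^k).$$

Reversing the order of the blocks transposes $L_\sigma$. Hence $Q:=\mathbb E\,L_\sigma^{-1}$ is symmetric.

II) *Pivots*

The pivot of a variable $i$ in a block $B\ni i$ is

$$\operatorname{piv}_i(B)=\frac1{[(S_{BB})^{-1}]_{ii}}=\min\big\{\|u\|_S^2:\ u_i=1,\ u\text{ is supported on }B\big\}.\tag{4}$$

It is the last pivot in the factorization of $S_{BB}$ when $i$ is ordered last, and it lies between $D_{ii}$ and $D_{ii}+K_{ii}$. It is close to $D_{ii}$ if the other variables of the block can cheaply compensate a move of $x_i$. This can happen however large $K_{ii}$ is.

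III) *Distances and residuals*

For $w=(x,z,y)$ define

$$\|w\|_*^2=\|x\|_S^2+\beta\|z\|^2+\beta^{-1}\|y\|^2,\qquad \operatorname{res}(w)^2=\|Hx+c+A^\top y\|_{S^{-1}}^2+\beta\|Ax-z\|^2 .$$

Let $\operatorname{dist}(w)$ be the distance from $w$ to the set of KKT points in the norm $\|\cdot\|_*$.

#### 2.2.2 Almost sure convergence of RAC-ADMM

Put $\varepsilon=1/500$ and $\delta=(200n)^{-3}$. We call a partition *regular* if $\operatorname{piv}_i(B)\le(1+\varepsilon)D_{ii}$ for each of its blocks $B$ and each $i\in B$.

**Assumption 2.1.** *The random partition is regular with probability at least $1-\delta$.*

This is a condition on the parameters, and it can be met on every problem. If $D_{ii}\ge500K_{ii}$ for all $i$, then every partition is regular. Section 2.3 shows that far smaller weights often suffice.

**Theorem 2.2.** *Suppose that Assumption 2.1 holds. Let $w^k$ be generated by RAC-ADMM (3), let $w^*$ be any KKT point, and put $R=\|w^0-w^*\|_*$.*

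*(a) The sequence $w^k$ converges almost surely to a KKT point.*

*(b) $\sum_{k\ge0}\mathbb E\operatorname{res}(w^k)^2\le110R^2$.*

*(c) The averages $\bar x,\bar z$ of the iterates $1,\dots,N$ satisfy*

$$\sqrt\beta\ \mathbb E\|A\bar x-\bar z\|\le\frac{4R}N,\qquad \mathbb E\big|f(\bar x)+h(\bar z)-f(x^*)-h(z^*)\big|\le\frac{5R^2+4\beta^{-1/2}\|y^*\|R}N .$$

*(d) Let $\kappa\ge1$ and $\varepsilon_0>0$ be such that $\operatorname{dist}(w)\le\kappa\operatorname{res}(w)$ whenever $y\in\partial h(z)$ and $\operatorname{res}(w)\le\varepsilon_0$. Such constants exist for every QP. Then, almost surely,*

$$\operatorname{dist}(w^k)^2=O\Big(\big(1-\tfrac1{110\kappa^2}\big)^k\Big).$$

The quantities $R$ and $\kappa$ do not involve the blocks. The bounds have the form of the standard guarantees for the exact method (2) [14, 15]. The one difference, the norm used for $x^0-x^*$, is removed at the end of Section 2.2.4.

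A sweep is not an accurate solve. We can only show that it reduces the expected squared error by a factor of about one half. The proof uses the structure of this error, in three steps.

1. Exchanging two variables between blocks hardly changes the part of the step that $K$ sees.
2. Consequently $Q$ is close to an explicit matrix, and the fluctuation of the step is small in the seminorm $\|\cdot\|_K$.
3. These two facts make a combination of the distance and the residual a supermartingale.

The first two steps give the following lemma. It holds for any positive semidefinite $K$, with $S=K+D$.

**Lemma 2.3.** *Suppose that Assumption 2.1 holds. For $g\in\mathbb R^n$ write $\Delta=-L_\sigma^{-1}g=-Qg+\xi$. Then*

$$Q\succeq0.99\,S^{-1},\qquad K\preceq1.01\,Q^{-1},\qquad \mathbb E\|\xi\|_K^2\le0.01\|g\|_Q^2,\qquad \mathbb E\|\xi\|_{Q^{-1}}^2\le0.54\|g\|_Q^2 .\tag{5}$$

*Moreover,*

$$\mathbb E\|\Delta+S^{-1}g\|_S^2\le0.52\,\|S^{-1}g\|_S^2 .\tag{6}$$

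#### 2.2.3 Mean and variance of a sweep

The lemma is invariant under diagonal scaling, so in this subsection $D=I$. Write $K=F^\top F$, where $F$ has columns $f_1,\dots,f_n$, and put $G=\|g\|_{S^{-1}}$. By the Woodbury identity,

$$\operatorname{piv}_i(B)=1+f_i^\top\Big(I+\sum_{q\in B\setminus\{i\}}f_qf_q^\top\Big)^{-1}f_i .\tag{7}$$

Let $t(i)$ be the index of the block of $\sigma$ that contains $i$, and let $v_t=\sum_{i:\,t(i)\le t}f_i\Delta_i$. Thus $v_0=0$ and $v_p=F\Delta$. The equation $L_\sigma\Delta=-g$ reads

$$\Delta_i+g_i+f_i^\top v_{t(i)}=0,\qquad i=1,\dots,n.\tag{8}$$

The matrix $L_\sigma+L_\sigma^\top$ equals $S$ plus the block diagonal part of $S$, so it is at least $S+I$. Therefore

$$\|\Delta\|_{S+I}^2\le-2g^\top\Delta .\tag{9}$$

Equivalently, $\|\Delta+S^{-1}g\|_S^2+\|\Delta\|^2\le G^2$. In particular, $\|\Delta\|\le G$ and $\|v_p\|\le\|\Delta\|_S\le2G$ for every partition.

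Let $\sigma'$ be obtained from $\sigma$ by exchanging the variables $i$ and $j$. We mark its quantities by primes and put $\omega=|\Delta_i|+|\Delta_j|+|\Delta_i'|+|\Delta_j'|$.

**Proposition 2.4.** *If $\sigma$ and $\sigma'$ are both regular, then*

$$\|v_p-v_p'\|\le\sqrt\varepsilon\,\omega,\qquad \big|f_i^\top(v_{t(j)}-v'_{t(j)})\big|\le\varepsilon\,\omega .$$

*Proof.* We may assume $t(i)\ne t(j)$, since otherwise $\sigma'=\sigma$. The matrices

$$J_t=\Big(I+\sum_{q\in B_t\setminus\{i,j\}}f_qf_q^\top\Big)^{-1}\preceq I$$

are the same for both partitions. In $v_t=v_{t-1}+\sum_{q\in B_t}f_q\Delta_q$, substitute (8) for every $q\ne i,j$. Do the same for $\sigma'$ and subtract. This gives

$$v_t-v_t'=J_t\,(v_{t-1}-v_{t-1}'+\phi_t),$$

where $\phi_{t(i)}=f_i\Delta_i-f_j\Delta_j'$, $\ \phi_{t(j)}=f_j\Delta_j-f_i\Delta_i'$, and all other $\phi_t$ vanish.

By (7) and the regularity of both partitions, $\|J_t^{1/2}f_q\|\le\sqrt\varepsilon$ for $q\in\{i,j\}$ and $t\in\{t(i),t(j)\}$. Induction on $t$ yields

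$$\|v_t-v_t'\|\le\big\|J_t^{1/2}(v_{t-1}-v_{t-1}'+\phi_t)\big\|\le\sum_{l\le t}\|J_l^{1/2}\phi_l\|\le\sqrt\varepsilon\,\omega .$$

The case $t=p$ is the first claim. For the second, take $t=t(j)$ and apply the Cauchy–Schwarz inequality to $J_t^{1/2}f_i$ and $J_t^{1/2}(v_{t-1}-v'_{t-1}+\phi_t)$. ∎

**Proposition 2.5.** *Let $Q_0=\frac1p\sum_{t=1}^p(I+K/p)^{-t}$. Under Assumption 2.1,*

$$\mathbb E\|\xi\|_K^2\le0.009\,G^2,\qquad \|(Q-Q_0)g\|_S\le0.009\,G .$$

*Proof.* Choose $i$ and $j$ uniformly, independently of each other and of $\sigma$. Then $(\sigma',i,j)$ has the same law as $(\sigma,i,j)$. Each of the four terms of $\omega$ therefore has second moment $\mathbb E\|\Delta\|^2/n$, and

$$n\,\mathbb E\,\omega^2\le16G^2 .\tag{10}$$

*Variance.* The random transposition walk has spectral gap $2/n$ [16]. That is, every vector-valued function $\psi$ of a uniform permutation satisfies $\mathbb E\|\psi-\mathbb E\psi\|^2\le\frac n4\mathbb E\|\psi-\psi'\|^2$. Apply this to $\psi=v_p$. If both partitions are regular, use Proposition 2.4 and (10). Otherwise use $\|v_p-v_p'\|\le4G$. We obtain

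$$\mathbb E\|\xi\|_K^2=\mathbb E\|v_p-\mathbb Ev_p\|^2\le(4\varepsilon+8n\delta)G^2\le0.009\,G^2 .$$

*Mean.* Let $\chi$ be the indicator of the event that $\sigma$, and every partition obtained from it by one exchange, is regular. A union bound gives $\mathbb E(1-\chi)\le n^2\delta$. Define vectors $\mu_t,\eta_t\in\mathbb R^n$ by

$$\mu_{t,q}=\mathbb E[\chi\Delta_q\mid t(q)=t],\qquad \eta_t=\mu_t+\mathbb E[\chi]\,g+\frac Kp\sum_{l\le t}\mu_l .$$

Since $\mathbb E[\chi v_t]=\frac1pF\sum_{l\le t}\mu_l$, we have $\eta_{t,q}=\mu_{t,q}+\mathbb E[\chi(g_q+f_q^\top v_t)]$.

Now condition on $i$ and on $t(j)=t$. Because the blocks have equal sizes, $\sigma$ is still uniform. The partition $\sigma'$ is uniform among those that place $i$ in block $t$. Using (8) for $\sigma'$ in the second line, we get

$$\begin{aligned}\eta_{t,i}&=\mathbb E\big[\chi'\Delta_i'+\chi(g_i+f_i^\top v_t)\ \big|\ i,\ t(j)=t\big]\\&=\mathbb E\big[(\chi'-\chi)\Delta_i'+\chi f_i^\top(v_t-v_t')\ \big|\ i,\ t(j)=t\big].\end{aligned}$$

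For a family of $p$ vectors write $|\eta|^2=\frac1p\sum_t\|\eta_t\|^2$, so that $|\eta|^2=n\,\mathbb E\,\eta_{t(j),i}^2$. The inequalities of Jensen and Minkowski, Proposition 2.4 and (10) give

$$|\eta|\le\big(\sqrt{2n^3\delta}+4\varepsilon\big)G=0.0085\,G .$$

Put $e_t=\mu_t+\mathbb E[\chi](I+K/p)^{-t}g$ and $\bar e=\frac1p\sum_te_t$. The identity $(I+K/p)^{-t}+\frac Kp\sum_{l=1}^t(I+K/p)^{-l}=I$ shows that

$$e_t+\frac Kp\sum_{l\le t}e_l=\eta_t .$$

Take the inner product with $e_t/p$ and sum over $t$. Since $p^{-2}\sum_{l\le t}e_t^\top Ke_l\ge\frac12\|\bar e\|_K^2$, where the sum runs over both indices, we find $|e|^2+\frac12\|\bar e\|_K^2\le|e|\,|\eta|$. Hence

$$\|\bar e\|_S^2\le|e|^2+\|\bar e\|_K^2\le2|e|\,|\eta|-|e|^2\le|\eta|^2 .$$

Finally, $\bar e=\mathbb E[\chi(\Delta+Q_0g)]$, while $(Q_0-Q)g=\mathbb E[\Delta+Q_0g]$. To an eigenvalue $\lambda$ of $K$ corresponds the eigenvalue $(1-(1+\lambda/p)^{-p})/\lambda$ of $Q_0$, read as $1$ at $\lambda=0$. It lies between $1/(1+\lambda)$ and $\min\{1,1/\lambda\}$. Thus

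$$S^{-1}\preceq Q_0\preceq2S^{-1},\qquad K\preceq Q_0^{-1}.\tag{11}$$

It follows that $\|\Delta+Q_0g\|_S\le4G$, and so $\|(Q-Q_0)g\|_S\le|\eta|+4n^2\delta G\le0.009\,G$. ∎

*Proof of Lemma 2.3.* Proposition 2.5 shows that the symmetric matrix $S^{1/2}(Q-Q_0)S^{1/2}$ has norm at most $0.01$. By (11), $0.99Q_0\preceq Q\preceq1.01Q_0$. The first two claims in (5) follow from (11), and the third follows from $G^2\le\|g\|_Q^2/0.99$.

Taking expectations in (9) gives

$$\mathbb E\|\Delta\|_{S+I}^2=\|Qg\|_{S+I}^2+\mathbb E\|\xi\|_{S+I}^2\le2\|g\|_Q^2 .\tag{12}$$

As $S\succeq0.99Q^{-1}$, we get $\mathbb E\|\xi\|_{S+I}^2\le1.01\|g\|_Q^2$. The identity $2S=(S+I)+K$ then gives $\mathbb E\|\xi\|_S^2\le0.51\|g\|_Q^2$, which implies the fourth claim.

Similarly, $\mathbb E\|\Delta\|_K^2\le1.02\|g\|_Q^2$ and (12) give $\mathbb E\|\Delta\|_S^2\le1.51\|g\|_Q^2$. Hence

$$\mathbb E\|\Delta+S^{-1}g\|_S^2=G^2-2\|g\|_Q^2+\mathbb E\|\Delta\|_S^2\le G^2-0.49\|g\|_Q^2\le0.52\,G^2 .\qquad∎$$

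#### 2.2.4 A supermartingale for RAC-ADMM

Replacing $(A,z,y)$ by $(\sqrt\beta A,\sqrt\beta z,y/\sqrt\beta)$, and rescaling $h$ accordingly, we may assume that $\beta=1$. Fix a KKT point and write $\hat x=x-x^*$, and likewise $\hat z$ and $\hat y$. The dual and primal residuals are

$$a=H\hat x+A^\top\hat y,\qquad b=A\hat x-\hat z,$$

and $g=a+A^\top b$. Define

$$V=\|\hat y+\hat z\|^2+\|\hat x\|_{Q^{-1}}^2-\|A\hat x\|^2,\qquad \mathcal E=\|a\|_Q^2+\|b\|^2,\qquad \Phi=V+2.94\,\mathcal E,$$

and $\gamma=\frac12\|\hat x\|_H^2+\langle\hat y,\hat z\rangle$. By monotonicity of $\partial h$, $\langle\hat y,\hat z\rangle\ge0$ along the iterates.

The function $V$ is the usual distance for a preconditioned ADMM. It need not be positive here, as in the analysis of indefinite proximal terms [17]. The term $\mathcal E$ restores positivity and also absorbs the noise.

**Lemma 2.6.** *Consider any random step $x^+=x+\Delta$, followed by the $z$- and $y$-updates of (2). Suppose that $\Delta=-Qg+\xi$, where $Q$ is symmetric, $\mathbb E\xi=0$, and (5) holds. If $y\in\partial h(z)$, then*

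$$\mathbb E\,\Phi^+\le\Phi-0.08\,\mathcal E-2\gamma,\tag{13}$$

$$\|\hat y\|^2+0.3\big(\|\hat z\|^2+\|\hat x\|_{Q^{-1}}^2\big)\le\Phi\le8.1\,\|w-w^*\|_*^2 .\tag{14}$$

*Proof.* Put $d=-Qg$. The matrix $M=[H^{1/2};A]$ satisfies $M^\top M=K\preceq1.01Q^{-1}$, so $MQM^\top\preceq1.01I$. Hence

$$\|Hu+A^\top v\|_Q^2\le1.01\big(\|u\|_H^2+\|v\|^2\big)\qquad\text{for all }u,v.\tag{15}$$

We also use the quantity

$$U:=\|g\|_Q^2+2\langle b,Ad\rangle+\|b\|^2=\mathcal E-\|A^\top b\|_Q^2 .$$

*Step 1: the distance.* We have $y^++z^+=y+z+b+A\Delta$. When $V^+$ is expanded, the two terms $\mathbb E\|A\xi\|^2$ cancel, and

$$\mathbb EV^+=V+U+\mathbb E\|\xi\|_{Q^{-1}}^2+2\big[\langle\hat y+\hat z,b+Ad\rangle-\langle\hat x,g\rangle-\langle A\hat x,Ad\rangle\big].$$

Substitute $g=H\hat x+A^\top(\hat y+b)$ and $A\hat x=\hat z+b$. The bracket becomes

$$\langle A^\top\hat y,d\rangle-\|\hat x\|_H^2-\langle\hat y,\hat z\rangle-\|b\|^2-\langle b,Ad\rangle .$$

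Since $A^\top\hat y=g-H\hat x-A^\top b$, this equals $-U-\langle\hat y,\hat z\rangle-\langle H\hat x,\hat x+d\rangle$. Using $-2\langle H\hat x,\hat x+d\rangle\le\|d\|_H^2-\|\hat x\|_H^2$ and (5), we obtain

$$\mathbb EV^+\le V-U+\|d\|_H^2+0.54\|g\|_Q^2-2\gamma .\tag{16}$$

*Step 2: the residual.* Put $e=b^+-b$. Then $y^+-y=b^+$, $\ z^+-z=A\Delta-e$, and $a^+=g+H\Delta+A^\top e$. By (15),

$$\|a^+\|_Q^2\le\|g\|_Q^2-2\langle d,H\Delta\rangle-2\langle Ad,e\rangle+1.01\big(\|\Delta\|_H^2+\|e\|^2\big).$$

Monotonicity of $\partial h$ gives $\langle b^+,A\Delta-e\rangle\ge0$, so

$$\|b^+\|^2=\|b\|^2+2\langle b^+,e\rangle-\|e\|^2\le\|b\|^2+2\langle b^+,A\Delta\rangle-\|e\|^2 .$$

Adding the two inequalities,

$$\mathcal E^+\le U-2\langle d,H\Delta\rangle+1.01\|\Delta\|_H^2+0.01\|e\|^2+2\langle b^+,A\xi\rangle .$$

The vector $b^+=(I-\operatorname{prox}_h)(y+Ax+Ad+A\xi)-y$ is a 1-Lipschitz function of $A\xi$. Subtracting its value at $\xi=0$ and using $\mathbb E\xi=0$, we get $\mathbb E\langle b^+,A\xi\rangle\le\mathbb E\|A\xi\|^2$. The noise terms therefore total at most $2\mathbb E\|\xi\|_K^2$. Also $\|e\|^2\le2\mathcal E^++2\mathcal E$. Hence

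$$0.98\,\mathbb E\,\mathcal E^+\le U+0.02\,\mathcal E-0.99\|d\|_H^2+0.02\|g\|_Q^2 .\tag{17}$$

*Step 3: the combination.* Add three times (17) to (16), and drop the negative multiple of $\|d\|_H^2$:

$$\mathbb E\,\Phi^+\le\Phi-0.88\,\mathcal E-2\|A^\top b\|_Q^2+0.6\|g\|_Q^2-2\gamma .$$

Now $\|g\|_Q^2\le\frac43\|a\|_Q^2+4\|A^\top b\|_Q^2$. With (15), this gives

$$0.6\|g\|_Q^2-2\|A^\top b\|_Q^2\le0.8\|a\|_Q^2+0.404\|b\|^2\le0.8\,\mathcal E,$$

which proves (13).

*Step 4: the bounds (14).* Combining two estimates of $\|A\hat x\|^2$,

$$\|A\hat x\|^2\le\tfrac13\big(2\|\hat z\|^2+2\|b\|^2\big)+\tfrac23\cdot1.01\|\hat x\|_{Q^{-1}}^2 .$$

Together with $\langle\hat y,\hat z\rangle\ge0$, this gives the lower bound. For the upper bound let $X=\|\hat x\|_{Q^{-1}}^2+\|\hat z\|^2+\|\hat y\|^2$. Then $V\le2X$, and by (15), $\mathcal E\le2\|\hat x\|_K^2+2\|\hat z\|^2+1.01\|\hat y\|^2\le2.02X$. Thus $\Phi\le8X\le8.1\|w-w^*\|_*^2$. ∎

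*Proof of Theorem 2.2.* By Lemmas 2.3 and 2.6, $\Phi_k$ is a nonnegative supermartingale, and

$$\sum_{k\ge0}\mathbb E\,[\,0.08\,\mathcal E_k+2\gamma_k\,]\le\Phi_0\le8.1R^2 .$$

Since $\mathcal E_k\ge0.99\operatorname{res}(w^k)^2$, part (b) follows, and $\operatorname{res}(w^k)\to0$ almost surely.

(a) We use the quasi-Fejér argument, as in [18]. Write $\Phi_k(w^*)$ to show the dependence on the KKT point. This is a quadratic function of $w^*$ whose quadratic part does not depend on $k$. Choose finitely many KKT points that affinely span the KKT set. Almost surely $\Phi_k$ converges at each of them, and hence at every KKT point.

By (14) the iterates are then bounded. Any cluster point $\bar w$ is a KKT point, because the residuals vanish and $\partial h$ has a closed graph. By (14), $\Phi_k(\bar w)$ tends to zero along a subsequence. It therefore tends to zero, and $w^k\to\bar w$.

(c) We have $A\bar x-\bar z=(y^N-y^0)/N$ and $\mathbb E\|\hat y^N\|^2\le8.1R^2$, which gives the first bound. For the second, consider the function

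$$f(x)+h(z)+\langle y^*,Ax-z\rangle-f(x^*)-h(z^*)=\tfrac12\|\hat x\|_H^2+h(z)-h(z^*)-\langle y^*,\hat z\rangle .$$

It is convex and nonnegative, and it is at most $\gamma_k$ at $(x^k,z^k)$. Its expected value at $(\bar x,\bar z)$ is thus at most $5R^2/N$. The first bound controls the term $\langle y^*,A\bar x-\bar z\rangle$.

(d) For a QP, the graph of the multifunction $w\mapsto(Hx+c+A^\top y,\ \partial h(z)-y,\ Ax-z)$ is a finite union of polyhedra. By Robinson's theorem [19], the inverse of such a multifunction is locally upper Lipschitz. At the origin this gives $\kappa$ and $\varepsilon_0$.

Let $\Psi_k=\inf_{w^*}\Phi_k(w^*)$, taken over the KKT points, and let $\rho=1-1/(110\kappa^2)$. By (13) and (14), $\mathbb E[\Psi_{k+1}\mid w^0,\dots,w^k]\le\rho\Psi_k$ whenever $\operatorname{res}(w^k)\le\varepsilon_0$. So for each $k_0$ the process

$$\rho^{-k}\,\Psi_k\,\mathbf 1\{\operatorname{res}(w^l)\le\varepsilon_0\text{ for }k_0\le l<k\},\qquad k\ge k_0,$$

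is a nonnegative supermartingale, and is almost surely bounded. Almost surely there is a $k_0$ for which all the indicators equal one. Hence $\Psi_k=O(\rho^k)$, and (14) completes the proof. ∎

For the exact method (2), the usual constant is $R_0^2=\|x^0-x^*\|_D^2+\beta\|z^0-z^*\|^2+\beta^{-1}\|y^0-y^*\|^2$, which can be smaller than $R^2$. A short warm-up removes the difference. The exact first update $x^\dagger$ satisfies

$$S(x^\dagger-x^*)=D\hat x^0+A^\top(\beta\hat z^0-\hat y^0).$$

Since $S\succeq D+\beta A^\top A$ and $\langle\hat y^0,\hat z^0\rangle\ge0$, we have $\|x^\dagger-x^*\|_S\le R_0$. By (6), $O(1+\log(R/R_0))$ sweeps on this first subproblem produce a new $x^0$ for which $\mathbb ER^2\le5R_0^2$.

### 2.3 Choosing the Block Size in RAC-ADMM

We now take $D=\tau I$ and ask how small $\tau$ can be for a given block size.

#### 2.3.1 Detecting a favorable structure

Suppose that $K\preceq K_1+\lambda I$ with $K_1\succeq0$ and $\lambda\ge0$. The ridge leverage scores of $K_1$ are

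$$\ell_i=\big[K_1(K_1+p\tau I)^{-1}\big]_{ii}.$$

Their sum is at most the rank of $K_1$, whatever its norm. Put $\Lambda_n=1500+35\log n$.

**Proposition 2.7.** *If $\tau\ge2000\lambda$ and $p\max_i\ell_i+1/s\le1/\Lambda_n$, then Assumption 2.1 holds.*

*Proof.* Scale so that $\tau=1$, and write $K_1=F^\top F$ with $F\in\mathbb R^{n\times n}$. Put $\Gamma=I+FF^\top/p$ and

$$X_i=\Gamma^{-1/2}\big(f_if_i^\top+I/s\big)\Gamma^{-1/2}.$$

Then $f_i^\top\Gamma^{-1}f_i=p\ell_i$, so $\|X_i\|\le1/\Lambda_n$. For a uniformly random block $B$, the sum $\sum_{i\in B}X_i$ has mean $I$.

We use the matrix Chernoff bound for sampling without replacement [20, Theorem 2.2]. For positive semidefinite summands of order $n$ and norm at most $1/\Lambda_n$ whose sum has mean $I$, it gives

$$\Pr\Big[\lambda_{\min}\Big(\sum_{i\in B}X_i\Big)\le\tfrac12\Big]\le n(2/e)^{\Lambda_n/2}\le ne^{-\Lambda_n/7}\le\delta/n .$$

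So with probability at least $1-\delta$, every block satisfies $I+F_BF_B^\top\succeq\Gamma/2$. In that case, for $i\in B$,

$$\big[(I+F_B^\top F_B)^{-1}\big]_{ii}=1-f_i^\top(I+F_BF_B^\top)^{-1}f_i\ge1-2/\Lambda_n .$$

As $S\preceq(1+\lambda)(I+K_1)$, (4) gives $\operatorname{piv}_i(B)\le1.0005/(1-2/1500)<1+\varepsilon$. ∎

#### 2.3.2 Smart splitting

Unequal scores can be leveled by splitting the important variables, a device borrowed from the sampling literature [21]. Replace $x_i$ by $m_i^{-1/2}$ times the sum of $m_i$ new variables. This is a substitution $x=C\tilde x$ with $CC^\top=I$. It turns (1) into an equivalent problem of the same form, with data $C^\top HC$, $C^\top c$ and $AC$.

**Theorem 2.8.** *Consider any problem (1) and any $\beta>0$, and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $K$. Let $r\ge0$ be an integer, put $\Lambda=\Lambda_{3n}$, and suppose that $\tau>0$ and*

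$$(4r+2)\Lambda\le s\le n,\qquad \tau\ge\min\Big\{2000\,\lambda_{r+1},\ \frac{2\Lambda}n\sum_{i>r}\lambda_i\Big\}.$$

*Then there is a splitting into at most $3n$ variables for which Assumption 2.1 holds with block size $s$ and $D=\tau I$. If RAC-ADMM is started at $\tilde x^0=C^\top x^0$, then $(C\tilde x^k,z^k,y^k)$ satisfies all conclusions of Theorem 2.2, with the constants $R$ and $\kappa$ of the original problem.*

*Proof.* Let $p=\lceil2n/s\rceil$ and $\tilde n=ps$, so that $2n\le\tilde n\le3n$. We choose $K_1$ and $\lambda$, and put $d_{\rm eff}=\sum_i\ell_i$.

If $\tau\ge2000\lambda_{r+1}$, let $K_1$ be the best rank-$r$ approximation of $K$ and let $\lambda=\lambda_{r+1}$. Then $d_{\rm eff}\le r$. Otherwise let $K_1=K$ and $\lambda=0$. Then

$$d_{\rm eff}\le r+\frac1{p\tau}\sum_{i>r}\lambda_i\le r+\frac s{4\Lambda}.$$

In both cases $(2d_{\rm eff}+1)\Lambda\le s$.

Choose integers $m_i\ge1$ with sum $\tilde n$ such that $\ell_i/m_i\le2d_{\rm eff}/\tilde n$. This is possible because the least admissible values sum to at most $n+\tilde n/2\le\tilde n$. We have $C^\top KC\preceq C^\top K_1C+\lambda I$. Since $C^\top$ is an isometry, each copy of the variable $i$ has score $\ell_i/m_i$ for the matrix $C^\top K_1C$. As $p\ell_i/m_i+1/s\le(2d_{\rm eff}+1)/s\le1/\Lambda$, Proposition 2.7 applies.

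The new matrix $\tilde S=C^\top KC+\tau I$ satisfies $\tilde SC^\top=C^\top S$ and equals $\tau I$ on $\ker C$. The new KKT set is invariant under translation by $\ker C$. Hence the substitution preserves $R$, $\operatorname{res}$ and $\operatorname{dist}$. ∎

The proof works equally with upper estimates of the scores, if $d_{\rm eff}$ is replaced by their sum. Such estimates can be obtained without a large factorization [22]. No splitting is needed when the scores are already comparable, at the cost of a constant factor in $s$.

### 2.4 Convergence Speed of RAC-ADMM vs. Fixed and Small Blocks

The limits of the method already appear without constraints. Consider

$$\min_x\ f(x)=\tfrac12\|x\|^2+\tfrac\theta2\|Fx\|^2,\qquad\text{started at }x^0\ne0\text{ with }Fx^0=0.\tag{18}$$

In both cases of the next theorem, the scores of $K_1=\theta F^\top F$ are equal by symmetry. Proposition 2.7 therefore applies with $\tau=2000$ once $s\ge(\operatorname{rank}F+1)\Lambda_n$. Theorem 2.2(c) then gives $\mathbb E\|\bar x\|^2=O(\|x^0\|^2/N)$, with an absolute constant, for every $\theta>0$.

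We say that a method *stalls for $N$ iterations* if $\langle x^0,x^k\rangle\ge\frac12\|x^0\|^2$ for all $k\le N$. All these iterates and their averages then have norm at least $\|x^0\|/2$.

**Theorem 2.9.** *Let $p\ge2$, and let $D\succeq0$ be any diagonal matrix.*

*(a) Let $F=\mathbf 1^\top$. For every fixed partition there is an $x^0$ from which iteration (3), run with this partition and arbitrary block orders, stalls for $\lfloor s\theta/4\rfloor$ iterations.*

*(b) Let $F$ be the incidence matrix of a directed cycle on $r\ge4$ nodes, with $r$ parallel arcs from each node to the next, so that $n=r^2$. Let $x^0=\mathbf 1$. If $s\le\frac18r\log r$ and $\theta\ge4r^3N$, then RAC-ADMM stalls for $N$ iterations with probability at least $1-Npe^{-\sqrt r}$.*

The matrix in (a) was used in [12] to separate random from fixed blocks for linear systems. Part (b) rests on the coupon collector obstruction (compare [20]). It shows that the order $r\log n$ is optimal when $\log n$ and $\log r$ are comparable.

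*Proof.* A block update $u$ minimizes $f(x+u)+\frac12\|u\|_D^2$ over the vectors supported on the block. It decreases $f$ by $\frac12\|u\|_H^2+\|u\|_D^2\ge\frac\theta2\|Fu\|^2$. Summing over all block updates,

$$\sum\|Fu\|^2\le\|x^0\|^2/\theta .\tag{19}$$

(a) Let $x^0$ be $1$ on one block, $-1$ on another, and $0$ elsewhere, so that $\|x^0\|^2=2s$. In $k$ iterations only $2k$ updates affect $\langle x^0,x\rangle$, and each changes it by $\|Fu\|$ in absolute value. By (19), the total change is at most $\sqrt{2k/\theta}\,\|x^0\|=\sqrt{k/(s\theta)}\,\|x^0\|^2$.

(b) Since $s\le n/2$, a random block misses a given bundle of parallel arcs with probability at least $(1-2/r)^s\ge e^{-4s/r}\ge r^{-1/2}$. Sampling without replacement is negatively associated [23]. The probability of meeting all bundles is therefore at most the product of the individual probabilities, which is at most $e^{-\sqrt r}$. So with the stated probability, each of the first $Np$ blocks misses a bundle.

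For an update $u$ on such a block, the entries of $Fu$ are the differences of consecutive bundle totals, and one total is zero. Each total is thus at most $\sqrt r\,\|Fu\|$ in absolute value, and $|\langle\mathbf 1,u\rangle|\le r^{3/2}\|Fu\|$. By (19), the total change of $\langle x^0,x\rangle$ is at most $\sqrt{r^3Np/\theta}\,\|x^0\|\le\frac12\|x^0\|^2$. ∎

Randomness is also needed for convergence itself.

**Example 2.1.** Take the system $Ax=0$ of [3], with columns $(1,1,1)^\top$, $(1,1,2)^\top$ and $(1,2,2)^\top$, for which cyclic ADMM has spectral radius greater than one. Repeat each column $M$ times. Let $\beta=1$, $s=1$ and $D=500\operatorname{diag}(K)$. Every partition is regular, so RAC-ADMM converges almost surely.

Now sweep in a fixed order in which equal columns are consecutive. Let $\Pi$ be the orthogonal projection onto one of the three columns. Its $M$ updates multiply $Ax+y$ by $(I-\Pi/501)^M$, which tends to $I-\Pi$. So the linear map acting on $(Ax,y)$ tends to that of the three-block method of [3]. For large $M$ its spectral radius exceeds one, and the cyclic method diverges with the same proximal term.

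## 3 RAC-ADMM Quadratic Programming Solver

The solver RACQP [1, Section 3] handles inequalities by slack variables. It also adds a copy of $x$, which carries the bounds and is tied to $x$ with the penalty $\beta$.

Suppose that the bounds are entered as inequality rows instead, so that the copy is free. Start the copy at $x^0$ and its multiplier at zero. The multiplier then stays zero, and the copy equals $x^k$ after iteration $k$. Its only effect is the term $\frac\beta2\|x-x^k\|^2$ in the next sweep. Hence RACQP performs exactly iteration (3) with $D=\beta I$. Here $z$ is the right-hand side minus the slack, and the sign of $y$ is reversed. Any other $D$ is obtained by scaling the variables, so Theorems 2.2 and 2.8 apply to this solver. In particular, we have the following.

**Corollary 3.1.** *Take any convex QP that has an optimal solution, and any $\beta>0$. Enter the bounds as inequality rows, and scale the variables so that $H_{ii}/\beta+\|A_i\|^2\le1/500$ for every column $A_i$. Then for every number of equal blocks, RACQP converges almost surely to a KKT point, and its distance to the KKT set decays linearly.*

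*Proof.* The scaling gives $S_{ii}\le(1+\varepsilon)\beta$, so every partition is regular. ∎

One may prefer to keep the bounds on the copy. Then $A$ contains the rows of the identity, $K\succeq\beta I$, and there is no proximal term. A fixed number of sweeps covers this case.

**Corollary 3.2.** *Suppose that $K\succeq D$, and that Assumption 2.1 holds for the decomposition $S=(K-D)+D$. Omit the proximal term from (3), and make eight independent sweeps in each iteration. Then the conclusions of Theorem 2.2 hold with $S=K$.*

*Proof.* Apply Lemma 2.3 to $K-D$. From (12) and (5) we have $Q^{-1}\succeq\frac12(S+D)$ and $Q^{-1}\succeq0.99(S-D)$. Averaging with weights $\frac23$ and $\frac13$ gives $Q^{-1}\succeq0.66S$. So the eigenvalues of $I-QS$ lie in $[-0.52,\,0.01]$.

Eight sweeps give a step with mean $-Q_8g$, where $Q_8=(I-(I-QS)^8)S^{-1}$ is symmetric. Since $0.52^8<0.006$, we have $0.994S^{-1}\preceq Q_8\preceq S^{-1}$. By (6), the variance of the step in the norm $\|\cdot\|_S$ is at most $0.006\|g\|_{S^{-1}}^2$. Thus (5) holds for $Q_8$ and $K=S$, and Section 2.2.4 applies unchanged. ∎

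## 4 Summary

We have shown that one sweep over randomly assembled blocks can replace the matrix factorization in two-block ADMM, for convex QPs with inequalities and for the general model (1). Convergence is almost sure, and the worst-case bounds lose only absolute constants. The scope of the result is as follows.

- RAC-ADMM suits problems in which $H+\beta A^\top A$ has few large eigenvalues compared with the block size. Examples are factor models with few general constraints and kernel problems with a decaying spectrum. This agrees with the experiments in [1].
- Redrawing the blocks is responsible for the gain. A fixed partition can be slower by an unbounded factor because of a single eigenvalue.
- To remove $r$ eigenvalues, blocks of size $O(r\log n)$ suffice. Blocks of size $\Omega(r\log r)$ are necessary on a network flow instance.
- The comparison is with the two-block method that uses the same $D$. If many eigenvalues are large, our condition forces a large $D$, and a factorization with a smaller one can be faster.
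- The constants are not optimized. Those in Theorem 2.8 are too large to certify the block sizes used in the experiments of [1].
- Bounds enforced inside the block subproblems, and integer variables, are not covered. We also do not know whether one sweep suffices in Corollary 3.2.
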